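# A Telescoping Proof for the Nested Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Sinkhorn divergence compares two scenario trees by solving one entropy-regularized transport problem for every pair of nodes, backwards in time. Pichler and Weinhardt showed that the product of these local solutions solves a single regularized problem on the full trees. We prove their theorem by adding the local optimality equations along a pair of paths. The intermediate values cancel, and Gibbs' inequality completes the proof. The argument needs no factorization of competing plans, no chain rule for the entropy and no backward induction over minima. The same sum is the optimal dual martingale, so duality follows without a minimax theorem.

**Classification:** 90C08, 90C15, 49Q22

## 1 Introduction

The Wasserstein distance compares two probability measures through their cheapest coupling, cf. Villani [18]. For stochastic processes, the couplings should also respect the order in which information arrives. This leads to the nested distance of Pflug [10] and Pflug and Pichler [11], which controls approximation errors in multistage stochastic programming. It can be computed by a backward recursion of ordinary transport problems, cf. also Rüschendorf [15] and Backhoff-Veraguas et al. [2].

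An entropy term turns an ordinary transport problem into the matrix scaling problem of Sinkhorn [16], as popularized by Cuturi [4]. Tran [17] proposed using this regularization inside the recursion, cf. Qu and Tran [14]. The main result of Pichler and Weinhardt [13, Theorem 4.1] identifies the outcome when the entropy is carried along with the costs: the product of the local solutions minimizes the regularized objective on the full trees.

The known proof is by dynamic programming. Written out in full, it has three steps:

1. The feasible plans are identified with the products of one-step couplings.
2. The entropy of each such product is split into conditional entropies.
3. The resulting nested conditional expectations are minimized by backward induction.

This is the route of [13], where the first step rests on a lemma quoted from Pflug and Pichler [12]. Acciaio et al. [1, Proposition 3.2] state the recursion on Euclidean spaces and appeal to the same splitting. Duality is established separately, by Sion's minimax theorem, in [13, Theorem 4.6] and, on general spaces, by Eckstein and Pammer [5, Proposition 5.2].

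This paper replaces the three steps and the minimax argument by one pointwise identity. For the cost $c$, the recursive plan $\pi^S$ and the recursive value $V(0,0)$, it reads
$$
c+\tfrac1\lambda\log\pi^S=V(0,0)+(\text{terms of mean zero under every feasible plan}).
$$
A competing plan enters only through its linear constraints. All that remains of the three steps is to check that $\pi^S$ itself is feasible, which is a direct summation. We prove everything that is used, including the existence of the local solutions.

The tools are classical. Certifying an entropy minimizer by the form of its logarithm goes back to Csiszár [3]. In the nested setting, the corresponding optimality conditions are the Schrödinger equations of [5, Lemma 6.8], and Engström and Källblad [6] give a Markovian version. For the unregularized distance, the martingale dual is due to Pflug and Pichler [11, 12], and Kršek and Pammer [8, Section 3.2] relate it to the values of the recursion. An exponential formula for $\pi^S$ and the centering of multipliers both occur in [13], though not in the proof of the main theorem. Our contribution is to combine them: after centering, the exponent telescopes, and this proves the theorem.

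**Outline of the paper.** Section 2 fixes the notation. Section 3 proves two standard facts about a single stage. Section 4 contains the main theorem and its dual, and Section 5 concludes.

## 2 Preliminaries

This section describes the trees and the constraints. A *probability matrix* has nonnegative entries with sum $1$. For such a matrix $\pi$ we write $\mathbb E_\pi f=\sum_{i,j}\pi_{ij}f_{ij}$.

### 2.1 Scenario trees

Consider two finite trees of height $T$. Their sets of nodes at stage $t$ are $\mathcal N_t$ and $\tilde{\mathcal N}_t$. Both roots are denoted by $0$, and all leaves are at stage $T$. We write $m+$ for the set of direct successors of a node $m$. The path to a leaf $i$ is $(i_0,\dots,i_T)$, and $i\succeq m$ means that this path contains $m$.

The leaves carry probabilities $P$ and $\tilde P$. These are strictly positive, as the constraint $\pi_{ij}>0$ in [13] requires. The conditional probability of reaching the node $k$ from $m$ is $P(k\mid m)$, and similarly for $\tilde P$. The letters $i,k,m$ refer to the first tree and $j,l,n$ to the second, with $i$ and $j$ reserved for leaves.

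### 2.2 The nested distance

For a probability matrix $\pi$ on $\mathcal N_T\times\tilde{\mathcal N}_T$ and nodes $m,n$ of arbitrary stages, put
$$
\pi(m,n):=\sum_{i\succeq m,\ j\succeq n}\pi_{ij}.
$$

**Definition 2.1** (Feasible plans). The set $\Pi$ consists of all probability matrices $\pi$ with
$$
\pi(i,n)=P(i\mid m)\,\pi(m,n)
\quad\text{and}\quad
\pi(m,j)=\tilde P(j\mid n)\,\pi(m,n) \tag{2.1}
$$
for all nodes $m,n$ of a common stage $t\in\{0,\dots,T\}$ and all leaves $i\succeq m$, $j\succeq n$.

These are the conditional marginal constraints of [13], multiplied by their denominator $\pi(m,n)$. If $d_{ij}$ is the distance between the scenarios $i$ and $j$, the nested distance of order $r$ is the $r$-th root of $\min_{\pi\in\Pi}\mathbb E_\pi d^r$. In what follows, $d^r$ may be replaced by any real matrix $c$.

## 3 Sinkhorn divergence

This section treats a single stage. Fix $\lambda>0$. For a real matrix $c$ and a probability matrix $\pi$ of the same size, the regularized objective is
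$$
J_c(\pi):=\sum_{i,j}\Big(\pi_{ij}\,c_{ij}+\frac1\lambda\,\pi_{ij}\log\pi_{ij}\Big),
\qquad 0\log0:=0 .
$$

**Lemma 3.1** (Gibbs' inequality). *For probability matrices $\pi$ and $\sigma$ with $\sigma>0$,*
$$
J_c(\pi)\ \ge\ \mathbb E_\pi\Big[c+\frac1\lambda\log\sigma\Big],
$$
*with equality if and only if $\pi=\sigma$.*

*Proof.* The difference of the two sides is $\frac1\lambda\sum_{i,j}\sigma_{ij}\,\varphi(\pi_{ij}/\sigma_{ij})$, where $\varphi(x)=x\log x-x+1$. This function is nonnegative on $[0,\infty)$ and vanishes only at $x=1$. ∎

A *coupling* of two probability vectors $p$ and $\tilde p$ is a probability matrix with row sums $p$ and column sums $\tilde p$. The next lemma is the usual exponential form of the optimal coupling, with multipliers of mean zero. Its proof is the potential method of matrix scaling, cf. Marshall and Olkin [9] and the survey by Idel [7].

**Lemma 3.2** (Centered multipliers). *Let $p,\tilde p$ be strictly positive probability vectors and $v$ a real matrix. Then $J_v$ has a unique minimizer $q$ among the couplings of $p$ and $\tilde p$, and $q>0$. With $w$ the minimal value, there are vectors $\beta,\gamma$ such that*
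$$
v_{kl}+\frac1\lambda\log q_{kl}=w+\beta_k+\gamma_l
\quad\text{and}\quad
p^\top\beta=\tilde p^\top\gamma=0 . \tag{3.1}
$$

*Proof.* Minimize
$$
F(\beta,\gamma)=\sum_{k,l}e^{\lambda(\beta_k+\gamma_l-v_{kl})}
$$
on the subspace $p^\top\beta=\tilde p^\top\gamma=0$. On a sublevel set, $\max\beta+\max\gamma$ is bounded above. Both maxima are nonnegative, so all entries are bounded above. As their weighted means vanish, they are also bounded below. Hence a minimizer $(\beta,\gamma)$ exists.

Define $w$ by $F(\beta,\gamma)=e^{-\lambda w}$ and set $q_{kl}:=e^{\lambda(w+\beta_k+\gamma_l-v_{kl})}$. This is a positive probability matrix satisfying (3.1). Its vector of row sums is proportional to $\nabla_\beta F$, which at the minimizer is a multiple of $p$. The row sums therefore equal $p$, and likewise the column sums equal $\tilde p$.

By (3.1), every coupling $q'$ satisfies $\mathbb E_{q'}[v+\frac1\lambda\log q]=w$. Lemma 3.1 gives $J_v(q')\ge w$, with equality exactly for $q'=q$. ∎

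## 4 Entropic transitions along paths

We now return to the trees. We prove the main theorem first and then read the dual off its proof.

### 4.1 Nested Sinkhorn divergence

The recursion starts with $V(i,j):=c_{ij}$ at the leaves. For $t=T-1,\dots,0$ and $(m,n)\in\mathcal N_t\times\tilde{\mathcal N}_t$, it sets
$$
V(m,n):=\min_q\sum_{k\in m+,\ l\in n+}q(k,l)\Big(V(k,l)+\frac1\lambda\log q(k,l)\Big), \tag{4.1}
$$
where $q$ ranges over the couplings of $P(\cdot\mid m)$ on $m+$ and $\tilde P(\cdot\mid n)$ on $n+$. From now on $q(k,l)$ denotes the minimizer. This is unambiguous, since a node determines its predecessor. The *recursive plan* is
$$
\pi^S_{ij}:=\prod_{t=1}^T q(i_t,j_t)>0 . \tag{4.2}
$$
For the problem (4.1), Lemma 3.2 reads
$$
\frac1\lambda\log q(k,l)=V(m,n)-V(k,l)+\beta(k,n)+\gamma(m,l),\qquad k\in m+,\ l\in n+, \tag{4.3}
$$
where
$$
\sum_{k\in m+}P(k\mid m)\,\beta(k,n)=0
\quad\text{and}\quad
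\sum_{l\in n+}\tilde P(l\mid n)\,\gamma(m,l)=0 . \tag{4.4}
$$

**Theorem 4.1** (Entropic relaxation; Pichler and Weinhardt [13, Theorem 4.1]). *The recursive plan $\pi^S$ is the unique solution of*
$$
\text{minimize }\ J_c(\pi)\quad\text{subject to }\ \pi\in\Pi, \tag{4.5}
$$
*and the optimal value is $V(0,0)$.*

*Proof. Feasibility.* Fix nodes $m,n$ at stage $t$. For leaves $i\succeq m$ and $j\succeq n$, the product $Q$ of the first $t$ factors in (4.2) depends only on $(m,n)$. Sum (4.2) over $j_T$, then over $j_{T-1}$, and so on down to $j_{t+1}$. Each summation replaces a factor $q(i_s,j_s)$ by its row sum $P(i_s\mid i_{s-1})$, so
$$
\pi^S(i,n)=Q\cdot P(i\mid m).
$$
Summing over $i\succeq m$ gives $Q=\pi^S(m,n)$. This proves the first constraint in (2.1), and the second is symmetric. For $t=0$ we have $Q=1$, so the total mass is $1$.

*Optimality.* Add the equations (4.3) along the paths to two leaves $i$ and $j$. The values of $V$ telescope, leaving
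$$
c_{ij}+\frac1\lambda\log\pi^S_{ij}
=V(0,0)+\sum_{t=1}^T\big(\beta(i_t,j_{t-1})+\gamma(i_{t-1},j_t)\big). \tag{4.6}
$$
Let $\pi\in\Pi$. For nodes $m,n$ at stage $t-1$, equations (2.1) and (4.4) give
$$
\sum_{i\succeq m,\ j\succeq n}\pi_{ij}\,\beta(i_t,j_{t-1})
=\sum_{i\succeq m}\pi(i,n)\,\beta(i_t,n)
=\pi(m,n)\sum_{k\in m+}P(k\mid m)\,\beta(k,n)=0, \tag{4.7}
$$
and likewise for $\gamma$. Summing over $(m,n)$ shows that every term of the sum in (4.6) has $\pi$-mean zero. By Lemma 3.1,
$$
J_c(\pi)\ \ge\ \mathbb E_\pi\Big[c+\frac1\lambda\log\pi^S\Big]=V(0,0),
$$
with equality if and only if $\pi=\pi^S$. ∎

*Remark 4.2.* In [13] the cost is $c=d^r$, and both (4.1) and (4.5) are restricted to strictly positive matrices. The minimizers above are strictly positive, so this restriction changes neither the solutions nor the values.

*Remark 4.3* (Optimality gap). The proof also gives the exact loss incurred by any plan $\pi\in\Pi$:
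$$
J_c(\pi)-V(0,0)=\frac1\lambda\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{\pi^S_{ij}} .
$$
This is the Pythagorean identity of Csiszár [3] for the set $\Pi$.

### 4.2 Nested Sinkhorn duality

The dual variables in [13] are the processes
$$
M_t(i,j)=M_0+\sum_{s=1}^t\big(\hat\beta(i_s,j_{s-1})+\hat\gamma(i_{s-1},j_s)\big),\qquad t=0,\dots,T, \tag{4.8}
$$
where $M_0\in\mathbb R$ and $\hat\beta,\hat\gamma$ are arbitrary functions that are centered as in (4.4). This spells out, on trees, the measurability and projection conditions used there. Call $M$ *admissible* if
$$
\sigma^M:=e^{-\lambda(c-M_T)}
$$
is a probability matrix.

**Theorem 4.4** (Duality; cf. [13, Theorem 4.6]). *The optimal value of (4.5) is the maximum of $M_0$ over all admissible processes. An admissible process attains the maximum if and only if $\sigma^M=\pi^S$.*

*Proof.* Let $M$ be admissible. The calculation (4.7) applies to $\hat\beta$ and $\hat\gamma$, so Lemma 3.1 yields
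$$
M_0=\mathbb E_{\pi^S}M_T=\mathbb E_{\pi^S}\Big[c+\frac1\lambda\log\sigma^M\Big]\le J_c(\pi^S),
$$
with equality if and only if $\sigma^M=\pi^S$. By (4.6), the choice $M_0=V(0,0)$, $\hat\beta=\beta$, $\hat\gamma=\gamma$ gives $\sigma^M=\pi^S$. ∎

*Remark 4.5* (Normalization). The statement in [13] asks that $e^{-\lambda(c-M_T)-1}$ be a probability matrix, that is, that $M-\frac1\lambda$ be admissible. With that normalization the maximum of $M_0$ is $V(0,0)+\frac1\lambda$, so the printed statement needs a correction by the constant $\frac1\lambda$. The shift is already visible for two trees with one leaf each. There the optimal value is $c$, whereas the printed condition forces $M_0=c+\frac1\lambda$.

The martingale property of [13, Corollary 4.7] follows as well, and it holds under every feasible plan.

**Corollary 4.6.** *Every process (4.8) is a martingale under every $\pi\in\Pi$, for the filtration generated by $(i_t,j_t)$. The optimal process in Theorem 4.4 is unique and equals*
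$$
M_t(i,j)=V(i_t,j_t)+\frac1\lambda\log\pi^S(i_t,j_t).
$$

*Proof.* By (4.7) the increments have conditional mean zero. For an optimal process, $\sigma^M=\pi^S$ determines $M_T$. The martingale property under $\pi^S>0$ then determines every $M_t$. To obtain the formula, add (4.3) over the first $t$ stages and use $\pi^S(i_t,j_t)=\prod_{s=1}^t q(i_s,j_s)$ from the proof of feasibility. ∎

## 5 Summary

With centered multipliers, the logarithm of each local Sinkhorn solution is, up to the factor $\lambda$, a difference of two consecutive values plus terms of conditional mean zero. Adding along paths gives the identity (4.6). Together with Gibbs' inequality, this identity shows that the recursive plan is the unique global minimizer, identifies the optimal value, and exhibits the optimal dual martingale.
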